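\documentclass[leqno,12pt,a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsfonts,amssymb,amsthm,amsmath,esint}

\newcommand{\mA}{{\bf A}}
\newcommand{\mB}{{\bf B}}
\newcommand{\mF}{{\bf F}}
\newcommand{\mG}{{\bf G}}
\newcommand{\mI}{{\bf I}}
\newcommand{\mM}{{\bf M}}
\newcommand{\vu}{{\sf u}}
\newcommand{\vv}{{\sf v}}
\newcommand{\vw}{{\sf w}}
\newcommand{\vh}{{\sf h}}
\newcommand{\vf}{{\sf f}}
\newcommand{\vc}{{\sf c}}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{{\rm H}}
\newcommand{\LL}{{\rm L}}
\newcommand{\CC}{{\rm C}}
\newcommand{\lE}{\mathcal E}
\newcommand{\lG}{\mathcal G}
\newcommand{\lI}{\mathcal I}
\newcommand{\lK}{\mathcal K}
\newcommand{\lL}{\mathcal L}
\newcommand{\lM}{\mathcal M}
\newcommand{\lS}{\mathcal S}
\newcommand{\JJ}{\mathcal J}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ID}{Id}

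\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{Regularity of Optimal Domains in Multi-State Two-Phase Design Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the simultaneous choice of a domain and of a mixture of two isotropic conductors, in prescribed amounts, that maximizes the total compliance of several nonnegative loads under Dirichlet conditions. Existence was known among domains with a uniform cone property. We prove it in every dimension without any geometric restriction. Our main result is that in the plane, for any number of loads and any contrast, the free boundary of every optimal design is of class $\CC^{1,\gamma}$, with no singular points. Unless the two Lagrange multipliers are in one critical ratio, a single pure phase lines the whole free boundary, which is then smooth wherever the loads are. An example shows that in the critical case composites can reach the boundary.
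\end{abstract}

\section{Introduction}

In optimal design one may ask which region a body should occupy, or how given materials should be arranged inside it. The two questions have largely been studied separately.

When the region is fixed, minimizing arrangements form finer and finer mixtures, and the problem is relaxed by homogenization \cite{MT85,KS86,All02}. For a single load the relaxed energy density has an affine piece, which corresponds to laminates \cite{GKR86,KSW91}. Mixtures cannot be avoided in general: for a constant load on a smooth simply connected planar domain, an arrangement of pure phases can be optimal only in a disc \cite{MT85,Cas15}. Optimal arrangements of pure phases for several loads have been found in radially symmetric settings \cite{KV20,GIV26}.

Erceg, Kun\v stek and Vrdoljak \cite{EKV26} optimize the region and the arrangement together. They obtain existence by admitting composites and requiring the region to have the $\eps$-cone property of Chenais \cite{Che75} for a fixed $\eps$. Their algorithm does not enforce this property. Nevertheless, in their example it produces a smooth domain with one pure phase along its boundary. This raises two questions. Is the cone condition a real restriction, so that optimal shapes degenerate as $\eps\to0$? And can the microstructure reach the moving boundary?

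For one material, the first question belongs to the regularity theory of Bernoulli free boundaries \cite{AC81,Bri04}. Several states were treated in \cite{CSY18,MTV17,KL18}, using monotonicity formulas that are tied to the Dirichlet energy. Scalar quasilinear problems go back to \cite{ACF84}. De Rosa, Neumayer and Yu \cite{DNY26} recently proved full planar regularity for them, and a bound on the singular set in higher dimensions, when the integrand is uniformly convex or of $p$-Laplace type. For systems with a quadratic elliptic energy, Lipschitz continuity of minimizers was obtained in \cite{DHN26}.

The two-phase problem lies outside these theories. Its integrand is vectorial and in general not convex. Even the convex envelope loses ellipticity on a whole annulus of gradients, and the gradient at the free boundary may lie in that annulus.

In this paper we answer both questions in the plane, for the cost functional used in the example of \cite{EKV26} and for nonnegative loads. The free boundary of an optimal design is always a $\CC^{1,\gamma}$ curve. The material along it is selected by a simple rule. The Lagrange multipliers assign a price per unit volume to each phase, and the phase with the smaller product of conductivity and price lines the entire free boundary. Composites can reach the boundary only if the two products are equal.

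Let us state the problem. A \emph{design} in an open set $D\subseteq\R^d$ is a triple $(\Omega,\theta,\mA)$, where $\Omega\subseteq D$ is open, $\theta\in\LL^\infty(\Omega;[0,1])$, and $\mA\in\lK(\theta)$ almost everywhere. Here $\lK(\theta)$ is the set of effective conductivities of mixtures of two isotropic phases $0<\alpha<\beta$, taken in proportions $\theta$ and $1-\theta$. Given loads $\vf=(f_1,\dots,f_m)$, the state $\vu=(u_1,\dots,u_m)$ is defined by
\begin{equation}\label{state}
-\dv(\mA\nabla u_i)=f_i\ \text{ in }\Omega,\qquad u_i\in\HH^1_0(\Omega),
\end{equation}
and is extended by zero. We consider the problem
\begin{equation}\label{problem}
\left\{\begin{array}{l}
\displaystyle\JJ(\Omega,\theta,\mA)=-\int_\Omega\vf\cdot\vu\,dx\to\min\\[2mm]
\displaystyle|\Omega|=V,\quad\int_\Omega\theta\,dx=q_\alpha .
\end{array}\right.
\end{equation}
Neither regularity nor connectedness of $\Omega$ is required.

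In Section \ref{sec:designs} we state the results, prove existence and reduce \eqref{problem} to a free boundary problem. Section \ref{sec:blowup} deals with its blow-up limits. The two main steps follow. In Section \ref{sec:liouville} we classify the entire minimizers in the plane. In Section \ref{sec:reg} we show that the flux approaches its boundary value at a power rate, and deduce the regularity of the boundary. Neither step needs a monotonicity formula or uniform convexity of the integrand. Section \ref{sec:examples} shows by examples that all three regimes occur.

\section{Optimal designs}\label{sec:designs}

\subsection{Preparation}

The following assumptions are in force throughout.
\begin{itemize}
\item[(A1)] $D\subseteq\R^d$, $d\ge2$, is open and connected, and possibly unbounded.
\item[(A2)] $0<\alpha<\beta$ and $0<q_\alpha<V<|D|$.
\item[(A3)] The loads $f_i\in\LL^2(D)\cap\LL^\infty(D)\cap{\rm BV}_{\rm loc}(D)$ are nonnegative and not all zero.
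\end{itemize}

Put $\lambda^-_\theta=(\theta/\alpha+(1-\theta)/\beta)^{-1}$ and $\lambda^+_\theta=\theta\alpha+(1-\theta)\beta$. We need three standard facts from homogenization \cite{All02,Tar09}.
\begin{itemize}
\item[(K1)] The set of pairs $(\theta,\mA)$ with $\mA\in\lK(\theta)$ is compact and invariant under rotations of $\mA$. Every $\mA\in\lK(\theta)$ is symmetric, with eigenvalues in $[\lambda_\theta^-,\lambda_\theta^+]$. The simple laminates, with eigenvalues $\lambda^-_\theta,\lambda^+_\theta,\dots,\lambda_\theta^+$, belong to $\lK(\theta)$.
\item[(K2)] For symmetric $\mM\ge0$ of trace one, the sequential laminate
\[
\mA(\theta,\mM)=\alpha\mI+(1-\theta)\bigl((\beta-\alpha)^{-1}\mI+\theta\mM/\alpha\bigr)^{-1}
\]
belongs to $\lK(\theta)$. Every $\mA\in\lK(\theta)$ satisfies $\mA\ge\mA(\theta,\mM)$ for some such $\mM$. (This restates the lower trace bound.)
\item[(K3)] If $\mA_n\in\lK(\theta_n)$ a.e.\ on a bounded open set, then along a subsequence $\theta_n$ converges weakly-$*$ to some $\theta$, and $\mA_n$ H-converges to some $\mA\in\lK(\theta)$. Moreover, $\int\mA\nabla v\cdot\nabla v\le\liminf\int\mA_n\nabla v_n\cdot\nabla v_n$ whenever $v_n\rightharpoonup v$ in $\HH^1$.
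\end{itemize}

\begin{theorem}\label{tm:exist}
Under {\rm (A1)--(A3)}, problem \eqref{problem} has a solution. For every solution, the state $\vu$ is locally Lipschitz in $D$, and $\Omega$ differs from the open set $\{\vu\ne0\}$ by a null set.
\end{theorem}

We always take $\Omega=\{\vu\neq0\}$ for an optimal design, and call $\Gamma=\partial\Omega\cap D$ its \emph{free boundary}. The constraints on $\int\theta$ and $|\Omega|$ have Lagrange multipliers $l\ge0$ and $\Lambda>0$, constructed below. Thus $\Lambda+l$ is the price of the phase $\alpha$, and $\Lambda$ that of the phase $\beta$. We set
\[
\sigma_*^2=\min\{\alpha(\Lambda+l),\,\beta\Lambda\},\qquad\sigma_*>0 .
\]

\begin{theorem}\label{tm:main}
Let $d=2$, assume {\rm (A1)--(A3)}, and let $(\Omega,\theta,\mA)$ solve \eqref{problem}.
\begin{itemize}
\item[\rm i)] Near every point of $\Gamma$, the set $\Omega$ is the region on one side of a $\CC^{1,\gamma}$ graph, where $\gamma=\gamma(\alpha,\beta,m)>0$.
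\item[\rm ii)] Suppose that $\alpha(\Lambda+l)\ne\beta\Lambda$. Put $a=\alpha$ if $\alpha(\Lambda+l)<\beta\Lambda$, and $a=\beta$ otherwise. Then $\Gamma$ has a neighbourhood in which $\Omega$ contains only the pure phase $a$. Moreover, $\vu$ is $\CC^{1,\gamma}$ up to $\Gamma$, we have $a|\nabla\vu|=\sigma_*$ on $\Gamma$, and $\Gamma$ is $\CC^\infty$ in every open set where $\vf$ is $\CC^\infty$.
\end{itemize}
\end{theorem}

\begin{cor}\label{cor:cone}
Let $d=2$ and let $(\Omega,\theta,\mA)$ solve \eqref{problem}. Suppose either that $D=\R^2$, or that $D$ is a bounded Lipschitz domain and $\Gamma$ stays away from $\partial D$. Then $\Omega$ is bounded, $\Gamma$ consists of finitely many disjoint closed $\CC^{1,\gamma}$ curves, and $\Omega$ has the $\eps$-cone property for all small $\eps$. For these $\eps$, adding the cone condition to \eqref{problem} does not change the minimum, and every solution of the restricted problem solves \eqref{problem}.
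\end{cor}

\begin{remark}
We do not treat regularity of $\Gamma$ for $d\ge3$, or at points where $\Gamma$ meets $\partial D$. The existence results of \cite{EKV26} also allow other costs and boundary conditions. One load in their example becomes negative outside the computed domain, so that example does not literally satisfy {\rm (A3)}.
\end{remark}

For a matrix $\mF\in\R^{m\times d}$ with rows $F_i$ we write $\mA\mF:\mF=\sum_i\mA F_i\cdot F_i$, and $|\mF|$ is the Euclidean norm. For a map $\vu$ with nonnegative components we put
\[
u=u_1+\dots+u_m,\qquad\Omega_\vu=\{\vu\ne0\},
\]
so that $|\vu|\le u\le\sqrt m\,|\vu|$. Positive constants $c,C$ may change from line to line. We use the De Giorgi--Nash--Moser estimates \cite[Chapter 8]{GT} for the operator $\dv(\mA\nabla\,\cdot)$ freely. We also recall that a nonnegative Lipschitz function $w$ which satisfies $-\dv(\mA\nabla w)\le K$ in $\{w>0\}$, with $K\ge0$, satisfies this inequality in its whole domain.

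\subsection{Lagrange multipliers}

We first enlarge the admissible set. A \emph{configuration} $X=(E,\theta,\mA,\vu)$ consists of a set $E\subseteq D$ of finite measure, a function $0\le\theta\le\chi_E$, a field $\mA\in\lK(\theta)$ on $D$, and a map $\vu\in\HH^1_0(D;\R^m)$ that vanishes a.e.\ outside $E$. It is \emph{admissible} if $|E|=V$ and $\int_D\theta=q_\alpha$. Its energy is
\[
\lE(X)=\int_D\mA\nabla\vu:\nabla\vu-2\vf\cdot\vu\,dx .
\]
A design together with its state is a configuration with $\lE=\JJ$.

\begin{lemma}\label{lem:config}
The energy attains its minimum over admissible configurations. Every minimizer has $u_i\ge0$ and $\vu\not\equiv0$.
\end{lemma}

\begin{proof}
Since $|E|=V$, the Faber--Krahn inequality bounds a minimizing sequence $(\vu^n)$ in $\HH^1$. Along a subsequence, $\vu^n\to\vu$ weakly in $\HH^1$ and strongly in $\LL^2_{\rm loc}$, while $\theta_n\to\theta$ and $\chi_{E_n}\to\rho\ge\theta$ weakly-$*$. Applying (K3) on an exhaustion of $D$, we find $\mA\in\lK(\theta)$ for which the energy of $(\mA,\vu)$ does not exceed the infimum.

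From $(1-\chi_{E_n})\vu^n=0$ we get $\rho=1$ on $E_0=\{\vu\ne0\}$. Hence $\int_{E_0}\theta\le q_\alpha$ and $\int_{E_0}(1-\theta)\le V-q_\alpha$. We keep $(\theta,\mA)$ on $E_0$ and place the unused amounts of the two phases anywhere in $D\setminus E_0$. This gives a minimizer.

Replacing $u_i$ by $u_i^+$ lowers the energy by at least $\alpha\int|\nabla u_i^-|^2$, so $u_i\ge0$. The minimum is negative because $\vf\not\equiv0$.
\end{proof}

For the rest of this section, $X=(E,\theta,\mA,\vu)$ is a fixed minimizer. The next lemma is a two-constraint version of the usual volume-fixing argument (cf.\ \cite{Bri04,Mag12}).

\begin{lemma}\label{lem:mult}
There are $l,\Lambda\in\R$ such that $\lL=\lE+l\int_D\theta+\Lambda|E|$ has the following property. Every point of $D$ has a neighbourhood $O$ and constants $K,r_0>0$ such that
\begin{equation}\label{almostL}
\lL(X)\le\lL(X')+Kr^{d+1}
\end{equation}
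for every configuration $X'$ that agrees with $X$ outside a ball $B_r\subseteq O$ with $r\le r_0$. If $D=\R^d$, the exterior of a large ball can also be taken as $O$.
\end{lemma}

\begin{proof}
By (K2) we may assume that $\mA=\mA(\theta,\mM)$ with $\mM$ measurable. Indeed, by minimality this replacement does not change the energy density.

Let $\zeta=(\psi,\eta)\in\CC_c^\infty(D;\R^d)\times\CC^\infty_c(D)$ be small. Define $X_\zeta$ by replacing $\theta$ with $\theta+\eta\theta(1-\theta)$, keeping $\mM$, and then transporting the whole configuration by $\Phi=\ID+\psi$. The derivative at $\zeta=0$ of the two constrained quantities is
\[
\Bigl(\int_E\dv\psi,\ \int_D\theta\dv\psi+\eta\theta(1-\theta)\Bigr).
\]
This map is onto $\R^2$, even if $\zeta$ is required to be supported in $D\setminus\{x_0\}$ for a given $x_0$. Otherwise there would be $(b_1,b_2)\ne0$ with $b_2\theta(1-\theta)=0$ and $b_1\chi_E+b_2\theta$ constant on the connected set $D\setminus\{x_0\}$. The constant is zero since $|D\setminus E|>0$. Then $b_2\ne0$, and $\theta$ is identically $0$ or identically $1$ on $E$, contrary to (A2).

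On a finite-dimensional space of variations, the constraints and the quadratic part of $\lE(X_\zeta)$ are smooth in $\zeta$. The derivative of $\int\vf\cdot(\vu\circ\Phi^{-1})$ in a direction $\psi'$ equals
\[
-\int_D(\vf\circ\Phi)\cdot\nabla\vu\,(\nabla\Phi)^{-1}\psi'\,\det\nabla\Phi\,dx .
\]
Since $\vf\in\LL^\infty\cap{\rm BV}_{\rm loc}$, the map $\psi\mapsto\vf\circ\Phi$ is $\frac12$-H\"older into $\LL^2$. Thus $\lE(X_\zeta)$ is $\CC^{1,1/2}$ in $\zeta$. The multiplier rule gives unique $l,\Lambda$ such that $\lL(X_\zeta)-\lL(X)=O(|\zeta|^{3/2})$ on every such space.

Now choose a two-dimensional space of variations, supported away from $x_0$, on which the derivative of the constraints is invertible. Let $O\subseteq D$ be an open set that avoids their supports. The configuration $X'$ violates the constraints by $O(r^d)$, so $X'_\zeta$ is admissible for some $\zeta=O(r^d)$. The two modifications have disjoint supports, and therefore
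\[
0\le\lL(X'_\zeta)-\lL(X)=\lL(X')-\lL(X)+O(r^{3d/2}).
\]
Since $3d/2\ge d+1$, this proves \eqref{almostL}.
\end{proof}

Apply \eqref{almostL} with $\vu$ unchanged, divide by $r^d$ and let $r\to0$. At almost every point, $(\chi_E,\theta,\mA)$ then minimizes
\begin{equation}\label{pointwise}
\mA\nabla\vu:\nabla\vu+l\theta+\Lambda\chi
\end{equation}
among all $\chi\in\{0,1\}$, $0\le\theta\le\chi$ and $\mA\in\lK(\theta)$, subject to $\chi=1$ if $\vu\ne0$. A point of $D\setminus E$ gives $\Lambda\ge0$. At a point of $E$ where $\theta<1$, comparison with the pure phase $\alpha$ gives $l\ge0$.

It follows that $(\theta,\mA)$ realizes $Q(\nabla\vu)$ almost everywhere, where
\[
Q(\mF)=\min\{\mA\mF:\mF+l\theta\ :\ \theta\in[0,1],\ \mA\in\lK(\theta)\}.
\]
We introduce the functional
\[
\lI(\vv;B)=\int_BQ(\nabla\vv)+\Lambda\chi_{\{\vv\ne0\}}\,dx .
\]
For small balls $B_r\subseteq O$ and $\vv\in\vu+\HH^1_0(B_r;\R^m)$, inequality \eqref{almostL} gives
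\begin{equation}\label{almostI}
\lI(\vu;B_r)\le\lI(\vv;B_r)+2\int_{B_r}\vf\cdot(\vu-\vv)\,dx+Kr^{d+1}.
\end{equation}

We collect the properties of $Q$. By (K3), $\int Q(\nabla\vv)$ is weakly lower semicontinuous in $\HH^1$. Clearly $|Q(\mF)-Q(\mG)|\le\beta(|\mF|+|\mG|)|\mF-\mG|$. Define $s\ge0$ by $l=s^2(1/\alpha-1/\beta)$, and put $t_1=s/\beta$, $t_2=s/\alpha$. Then
\[
\phi(t):=\min_{0\le\theta\le1}(\lambda^-_\theta t^2+l\theta)=
\begin{cases}
\beta t^2,&0\le t\le t_1,\\
2st-s^2/\beta,&t_1\le t\le t_2,\\
\alpha t^2+l,&t\ge t_2
\end{cases}
\]
is the integrand of \cite{GKR86}. By (K1),
\begin{equation}\label{Qbounds}
\phi(|\mF|)\le Q(\mF)\le\min\{\beta|\mF|^2,\ \alpha|\mF|^2+l\},
\end{equation}
and $Q(\mF)=\phi(|\mF|)$ if $\mF$ has rank one. The minimum defining $Q(\mF)$ is attained only at $\theta=0$ if $|\mF|<t_1$, and only at $\theta=1$ if $|\mF|>t_2$.

Let $\kappa=\phi'/2$, so that $\alpha t\le\kappa(t)\le\beta t$. For matrices or vectors we define the \emph{flux} $S(\mF)=\kappa(|\mF|)\mF/|\mF|$. It is $\beta$-Lipschitz, and it is the gradient of the convex function $\phi(|\mF|)/2$. Consequently
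\begin{gather}
\beta^{-1}|S(\mG)-S(\mF)|^2\le\phi(|\mG|)-\phi(|\mF|)-2S(\mF):(\mG-\mF)\le\beta|\mG-\mF|^2,\label{convex}\\
\beta^{-1}|S(\mG)-S(\mF)|^2\le(S(\mG)-S(\mF)):(\mG-\mF).\label{mono}
\end{gather}

\subsection{Lipschitz continuity}

The following excess decay lemma is of a known type \cite{CE86,AG88}. We include a proof in the form that we need.

\begin{lemma}\label{lem:excess}
Let $c_0\in(0,1)$, $\rho>0$, $K\ge0$, $\mF_0\in\R^{m\times d}$ and $\vv\in\HH^1(B_R;\R^m)$. Suppose that for every ball $B\subseteq B_R$ of radius $r$, and every $\mF$ with $|\mF-\mF_0|\le\rho$, the harmonic replacement $\vh$ of $\vv$ in $B$ satisfies
\[
\int_B|\nabla\vv-\nabla\vh|^2\le(1-c_0)\int_{B\cap\{|\nabla\vv-\mF|>\rho\}}|\nabla\vv-\mF|^2+Kr^{d+1}.
\]
There is $\eps_0=\eps_0(c_0,d,m)>0$ such that, if $\fint_{B_R}|\nabla\vv-\mF_0|^2+KR\le\eps_0\rho^2$, then $|\nabla\vv-\mF_0|\le\rho$ a.e.\ in $B_{R/2}$.
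\end{lemma}

\begin{proof}
Fix $x\in B_{R/2}$. For $r\le R/2$ let $\mF_r$ be the mean of $\nabla\vv$ on $B_r(x)$, and put $e(r)=\fint_{B_r(x)}|\nabla\vv-\mF_r|^2$. Suppose that $|\mF_r-\mF_0|\le\rho$. Choose a concentric ball $B$, with radius in $(r/2,r)$, such that $\fint_{\partial B}|\nabla\vv-\mF_r|^2\le Ce(r)$.

Harmonic extension maps $\HH^1(\partial B)$ into $\HH^{3/2}(B)\subset{\rm W}^{1,2d/(d-1)}(B)$. The set $N=B\cap\{|\nabla\vv-\mF_r|>\rho\}$ has measure at most $|B_r|e(r)/\rho^2$. By H\"older's inequality,
\[
\int_N|\nabla\vh-\mF_r|^2\le Cr^de(r)\bigl(e(r)/\rho^2\bigr)^{1/d}.
\]
Insert $(1-c_0)|\nabla\vv-\mF_r|^2\le(1-c_0^2)|\nabla\vv-\nabla\vh|^2+C|\nabla\vh-\mF_r|^2$ into the hypothesis and absorb the first term. Together with the interior estimates for $\vh$, this gives
\[
e(\lambda r)\le C\Bigl(\lambda^2+\lambda^{-d}\bigl(e(r)/\rho^2\bigr)^{1/d}\Bigr)e(r)+C\lambda^{-d}Kr,\qquad0<\lambda<\tfrac14 .
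\]
Fix $\lambda$ with $C\lambda^2\le\lambda/4$, and then take $\eps_0$ small. For $r_j=\lambda^jR/2$, induction gives $e(r_j)\le C\lambda^j\eps_0\rho^2$ and $|\mF_{r_j}-\mF_0|\le C\sqrt{\eps_0}\,\rho\le\rho$. The claim follows at Lebesgue points.
\end{proof}

\begin{lemma}\label{lem:lip}
The map $\vu$ is locally Lipschitz in $D$.
\end{lemma}

\begin{proof}
The argument is in the spirit of \cite{CE86,DS20a,DHN26}. Where $|\nabla\vu|>t_2$, the integrand of $\lI$ equals $\alpha|\nabla\vu|^2+l+\Lambda$ almost everywhere. Take the harmonic replacement $\vh$ in \eqref{almostI}, use \eqref{Qbounds}, and absorb the load term by Poincar\'e's inequality. We obtain
\begin{equation}\label{bmo}
\int_{B_r}|\nabla\vu-\nabla\vh|^2\le C\,|B_r\cap\{|\nabla\vu|\le t_2\}|+Cr^{d+1}.
\end{equation}
In the notation of the previous proof, $e(\lambda r)\le C\lambda^2e(r)+C\lambda^{-d}$. Hence $e(r)\le C$, locally uniformly in the centre and the radius.

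Let $T$ be large, and in particular larger than the means of $\nabla\vu$ at some fixed initial radius. Halve the radius repeatedly about a Lebesgue point $x$. If the means never exceed $T$ in norm, then $|\nabla\vu(x)|\le T$. Otherwise the first mean $\mF_0$ that does so has $|\mF_0|\le T+C$. For large $T$, inequality \eqref{bmo} implies the hypothesis of Lemma \ref{lem:excess} with $\rho=|\mF_0|/4$ and $c_0=1/2$, and the smallness condition holds because $e\le C$. Hence $|\nabla\vu(x)|\le2(T+C)$.
\end{proof}

We isolate the properties that survive rescaling. Fix $L$. An $L$-Lipschitz map $\vu:O\to[0,\infty)^m$ is called a \emph{$K$-minimizer} in the open set $O$ if
\begin{itemize}
\item $\lI(\vu;B_r)\le\lI(\vv;B_r)+Kr^{d+1}$ for all $B_r\subseteq O$ and $\vv\in\vu+\HH^1_0(B_r;\R^m)$;
\item $|\dv(\mA\nabla u_i)|\le K$ in $\Omega_\vu$ for all $i$, for some measurable pair $(\theta,\mA)$ that realizes $Q(\nabla\vu)$.
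\end{itemize}
Near each point of $D$, our $\vu$ is a $K$-minimizer for suitable $L$ and $K$. Indeed, it solves the state equations in $\Omega_\vu$, and the load term in \eqref{almostI} is $O(r^{d+1})$ whenever $\lI(\vv;B_r)\le\lI(\vu;B_r)$. If $\vu$ is a $K$-minimizer, then $\vu(x_0+r\,\cdot)/r$ is a $Kr$-minimizer.

\begin{lemma}\label{lem:pure}
Let $|\mF_0|\notin[t_1,t_2]$. Let $\vu$ be a $K$-minimizer in $B_R$, and suppose that $\Lambda=0$ or $B_R\subseteq\Omega_\vu$. If $\fint_{B_R}|\nabla\vu-\mF_0|^2+KR$ is small enough, then a.e.\ in $B_{R/2}$ we have $\theta=0$ if $|\mF_0|<t_1$, and $\theta=1$ if $|\mF_0|>t_2$.
\end{lemma}

\begin{proof}
Put $\rho=\frac13\dist(|\mF_0|,[t_1,t_2])$. Let $P(\mG)=a|\mG|^2+{\rm const}$ be the quadratic in \eqref{Qbounds} that agrees with $\phi(|\mG|)$ near $\mF_0$. If $|\mF-\mF_0|\le\rho$, the function
\[
\mG\mapsto\phi(|\mG|)-P(\mF)-2a\mF:(\mG-\mF)
\]
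is convex, grows quadratically, and equals $a|\mG-\mF|^2$ for $|\mG-\mF|\le\rho$. It is therefore at least $c_0a|\mG-\mF|^2$ for some $c_0\in(0,1)$. Hence
\[
0\le P(\mG)-Q(\mG)\le(1-c_0)\,a|\mG-\mF|^2\chi_{\{|\mG-\mF|>\rho\}}.
\]
For a harmonic replacement $\vh$, almost minimality gives
\[
a\int_{B_r}|\nabla\vu-\nabla\vh|^2=\int_{B_r}P(\nabla\vu)-P(\nabla\vh)\le\int_{B_r}(P-Q)(\nabla\vu)+Kr^{d+1}.
\]
So Lemma \ref{lem:excess} applies, and $|\nabla\vu|$ stays on the same side of $[t_1,t_2]$ as $|\mF_0|$.
\end{proof}

\begin{lemma}\label{lem:mean}
If $\vu$ is a $K$-minimizer in $B_r$ and vanishes at its centre, then for $0<\lambda<1/2$
\[
\frac1r\fint_{B_{r/2}}u\le C\lambda+C\lambda^{-d/2}\Bigl(\Lambda\frac{|B_r\setminus\Omega_\vu|}{r^d}+Kr\Bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $v_i\ge0$ solve $\dv(\mA\nabla v_i)=0$ in $B_r$ with the boundary values of $u_i$. Since $Q(\nabla\vv)\le\mA\nabla\vv:\nabla\vv+l\theta$, almost minimality gives
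\[
\alpha\int_{B_r}|\nabla\vu-\nabla\vv|^2\le\Lambda|B_r\setminus\Omega_\vu|+Kr^{d+1}.
\]
By Harnack's inequality, $v=\sum_iv_i$ satisfies
\[
\sup_{B_{r/2}}v\le C\fint_{B_{\lambda r}}v\le C\lambda r+C\fint_{B_{\lambda r}}|u-v| .
\]
It remains to apply Poincar\'e's inequality to $u-v$ in $B_r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tm:exist}]
We first show that $\Lambda>0$. The open set $\Omega_\vu$ is neither empty nor equal to $D$. Hence some ball in $\Omega_\vu$ touches $\partial\Omega_\vu$ at a point $x_0\in D$.

Suppose that $\Lambda=0$. Lemma \ref{lem:mean} and the Lipschitz bound give $u(x)=o(|x-x_0|)$. By Caccioppoli's inequality, $\fint_{B_r(x_0)}|\nabla\vu|^2\to0$. If $l>0$, Lemma \ref{lem:pure} with $\mF_0=0$ shows that $\mA=\beta\mI$ near $x_0$. If $l=0$, then $Q(\mF)=\alpha|\mF|^2$, so $\mA\nabla u_i=\alpha\nabla u_i$. In both cases (A3) makes $u$ superharmonic in $\Omega_\vu$ near $x_0$. This contradicts Hopf's lemma.

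Since $\Lambda>0$, minimality in \eqref{pointwise} gives $E=\Omega_\vu$ up to a null set. As $\vu\in\HH^1_0(D;\R^m)$ is continuous in $D$, it belongs to $\HH^1_0(\Omega_\vu;\R^m)$. Thus $(\Omega_\vu,\theta,\mA)$ is a design with state $\vu$, and it solves \eqref{problem}. The minima over designs and over configurations therefore coincide. So every optimal design is a minimizing configuration, and all of the above applies to it.
\end{proof}

\section{Blow-up limits}\label{sec:blowup}

In this section $d\ge2$ is arbitrary, and $l\ge0$, $\Lambda>0$ and $L$ are fixed. A \emph{part} of $\Omega_\vu$ is a union $\Omega'$ of some of its connected components. The map $\vu\chi_{\Omega'}$ is again Lipschitz. The first two lemmas follow the scheme of \cite{AC81}.

\begin{lemma}\label{lem:basic}
There is $c>0$ such that the following holds for every $K$-minimizer $\vu$ in $O$ and every ball $B_r(x)\subseteq O$ with $Kr\le c$.
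\begin{itemize}
\item[\rm i)] If $\Omega'$ is a part of $\Omega_\vu$ and $x\in\overline{\Omega'}$, then $\sup_{\Omega'\cap B_r(x)}u\ge cr$.
\item[\rm ii)] If $x\in\partial\Omega_\vu$, then $|B_r(x)\setminus\Omega_\vu|\ge cr^d$.
\item[\rm iii)] If $K=0$, then $\Omega_\vu$ has locally finite perimeter.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\eta$ be a cut-off function in $B_r(x)$ that equals one on $B_{3r/4}(x)$. Replace each $u_i$ by $(u_i-\eps r\eta)^+$ in $\Omega'$, and keep the pair $(\theta,\mA)$. The gradient term increases by at most $C\eps r^d$, so
\begin{equation}\label{strip}
\Lambda\,|\Omega'\cap B_{3r/4}(x)\cap\{u\le\eps r\}|\le C(\eps+Kr)r^d .
\end{equation}
For $K=0$ and $\Omega'=\Omega_\vu$, the coarea formula then bounds the perimeters of $\{u>y\}$ along a sequence $y\to0$. This proves iii).

Suppose that $u\le\eps r$ on $\Omega'\cap B_r(x)$. The local maximum estimate for the subsolution $u\chi_{\Omega'}$, together with \eqref{strip}, gives
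\[
\sup_{\Omega'\cap B_{r/2}(x)}u\le C(\eps+Kr)^{1/2}\eps r+CKr^2\le\eps r/2,
\]
provided that $\eps$ and then $Kr$ are small. By iteration, $x\notin\Omega'$. This proves i) for $x\in\Omega'$, and by continuity for $x\in\overline{\Omega'}$.

Finally, i) and the Lipschitz bound give $\fint_{B_{r/2}(x)}u\ge cr$ for $x\in\partial\Omega_\vu$. So ii) follows from Lemma \ref{lem:mean} with a small $\lambda$.
\end{proof}

Let $\lG$ be the set of $0$-minimizers in $\R^d$. It is invariant under translations, rotations and rescalings. By Lemma \ref{lem:basic} i), each component of $\Omega_\vu$, for $\vu\in\lG$, fills a fixed fraction of every large ball. Hence there are only finitely many components.

\begin{lemma}\label{lem:compact}
Let $\vu^n$ be $K_n$-minimizers in $B_{R_n}(0)$, where $K_n\to0$, $R_n\to\infty$ and $0\in\partial\Omega_{\vu^n}$. Then a subsequence converges locally uniformly to some $\vu\in\lG$ with $0\in\partial\Omega_\vu$. Along it, $\int_BQ(\nabla\vu^n)\to\int_BQ(\nabla\vu)$ for every ball $B$, the characteristic functions of $\Omega_{\vu^n}$ converge to that of $\Omega_\vu$ in $\LL^1_{\rm loc}$, and the boundaries converge locally in the Hausdorff sense. If $\Omega_n'$ are parts of $\Omega_{\vu^n}$, then along a further subsequence $\vu^n\chi_{\Omega_n'}\to\vu\chi_{\Omega'}$, where $\Omega'$ is a part of $\Omega_\vu$.
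\end{lemma}

\begin{proof}
A limit $\vu$ exists by the Lipschitz bound. Let $\vv=\vu$ outside a ball $B$, and interpolate between $\vu$ and $\vu^n$ in an annulus of width $\eps$ around $B$. This competitor gives $\limsup\lI(\vu^n;B)\le\lI(\vv;B)+C\eps$. Both terms of $\lI$ are lower semicontinuous. Hence $\vu$ minimizes $\lI$, and the choice $\vv=\vu$ shows that each term converges.

If $(\theta,\mA)$ realizes $Q(\nabla\vu)$, then $\vu$ minimizes $\int\mA\nabla\vv:\nabla\vv$ in balls contained in $\Omega_\vu$. Thus $\vu\in\lG$. The characteristic functions converge because their integrals do and $\chi_{\Omega_\vu}\le\liminf\chi_{\Omega_{\vu^n}}$. The boundaries then converge by Lemma \ref{lem:basic} i) and ii). Finally, the limits of $\vu^n\chi_{\Omega_n'}$ and $\vu^n(1-\chi_{\Omega'_n})$ are continuous, add up to $\vu$, and are never both nonzero.
\end{proof}

A \emph{blow-up} of $\vu$ at $x$ is a limit of $\vu(x+r_n\,\cdot)/r_n$ with $r_n\to0$. A component of $\Omega_\vu$ is \emph{scalar} if $\vu/|\vu|$ is constant on it.

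In \cite{CSY18,MTV17,KL18} the states are compared through a boundary Harnack principle. At this stage we do not know that $\Omega_\vu$ is locally connected at its boundary, so we need a substitute. The iteration in the next proof is a variant of the one in \cite{DS20b}.

\begin{lemma}\label{lem:core}
There is $y_0>0$ with the following property. Let $\vu\in\lG$, let $\Omega'$ be a part of $\Omega_\vu$ with $0\in\partial\Omega'$, and let $w$ be $|\vu|$ or one of the $u_i$. Put
\[
M(r)=\sup_{\Omega'\cap B_r(0)}\frac wu,\qquad M_0(r)=\sup_{\Omega'\cap B_r(0)\cap\{u\ge y_0r\}}\frac wu .
\]
Then $M(r/2)\le\frac12(M(r)+M_0(r))$. In particular, $M(r)-M_0(r)\to0$ both as $r\to0$ and as $r\to\infty$.
\end{lemma}

\begin{proof}
Let $r=1$ and $\eta=M(1)-M_0(1)$. Put $y_j=4^{-j}y_0$, $r_j=\frac12+2^{-j-1}$ and $k_0=M_0(1)$. Suppose that $k_j\ge k_0$ and
\[
w\le k_ju\quad\text{on }\Omega'\cap B_{r_j}\cap\{u\ge y_j\},
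\]
which is true for $j=0$. The subsolution $z=(w-k_ju)^+\chi_{\Omega'}$ is at most $\eta y_j$ in $B_{r_j}$.

By Lemma \ref{lem:basic} i), for every $x\in\Omega'$ the ball $B_{Cy_j}(x)$ contains a ball of radius $cy_j$ on which $u\ge y_j$. If $B_{4Cy_j}(x)\subseteq B_{r_j}$, then $z$ vanishes on this small ball, and the weak Harnack inequality gives $z(x)\le(1-c)\sup_{B_{4Cy_j}(x)}z$. Repeating this across the annulus $B_{r_j}\setminus B_{r_{j+1}}$, we find
\[
z\le C\eta y_j\exp(-c2^j/y_0)\quad\text{in }B_{r_{j+1}}.
\]
So the inductive assumption holds for $j+1$ with $k_{j+1}=k_j+C\eta\exp(-c2^j/y_0)$. If $y_0$ is small, all $k_j$ are at most $k_0+\eta/2$, which proves the inequality. The last assertion follows because $M$ is monotone and bounded.
\end{proof}

\begin{lemma}\label{lem:scalar}
Let $\vu\in\lG$, and let $\Omega'$ be a component of $\Omega_\vu$ with $0\in\partial\Omega'$. In any blow-up of $\vu$ at $0$, the part arising from $\Omega'$ contains a scalar component with $0$ on its boundary.
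\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:core} with $w=|\vu|$, and let $M=\lim_{r\to0}M(r)$. The blow-up $\tilde\vu$ satisfies $|\tilde\vu|\le M\tilde u$ on the limiting part. Since $M_0(r)\to M$, equality holds at points $x$ of that part arbitrarily close to $0$.

At such a point put $\xi=\tilde\vu(x)/|\tilde\vu(x)|$. The function $M\tilde u-\xi\cdot\tilde\vu$ is a nonnegative solution that vanishes at $x$, so it vanishes on the component of $x$. There $\xi\cdot\tilde\vu=|\tilde\vu|$, and the component is scalar. As there are finitely many components, one of these has $0$ on its boundary.
\end{proof}

\section{A Liouville theorem in the plane}\label{sec:liouville}

From now on $d=2$. A direct computation gives
\begin{equation}\label{p}
p(t):=\Lambda+\phi(t)-2t\kappa(t)=\min\Bigl\{\Lambda-\frac{\kappa(t)^2}\beta,\ \Lambda+l-\frac{\kappa(t)^2}\alpha\Bigr\}.
\end{equation}
Thus $p(t)$ has the sign of $\sigma_*-\kappa(t)$, and $|p(t)|\le C|\kappa(t)-\sigma_*|$ for bounded $t$.

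Let $w\ge0$ be Lipschitz, and let $\tau$ be a unit vector orthogonal to $\nabla w$. When $w$ is transported by $\ID+t\psi$, the derivative of $\int\phi(|\nabla w|)+\Lambda\chi_{\{w>0\}}$ at $t=0$ is
\begin{equation}\label{inner}
\int_{\{w>0\}}p(|\nabla w|)\dv\psi+2\kappa(|\nabla w|)\,|\nabla w|\;\tau\cdot(\nabla\psi)\tau\,dx .
\end{equation}

A \emph{half-plane solution} is a map $\xi\,g(x\cdot e)$, where $\xi$ and $e$ are unit vectors, $g$ is Lipschitz, $g=0$ on $(-\infty,0]$, and $g'\in\kappa^{-1}(\sigma_*)$ a.e.\ on $(0,\infty)$. The equality $\alpha(\Lambda+l)=\beta\Lambda$ is equivalent to $\sigma_*=s$. In that case $g'$ is an arbitrary function with values in $[t_1,t_2]$. Otherwise $g'$ is a constant, larger than $t_2$ if $\alpha(\Lambda+l)<\beta\Lambda$ and smaller than $t_1$ if $\alpha(\Lambda+l)>\beta\Lambda$.

\begin{theorem}\label{tm:liouville}
Every $\vu\in\lG$ with $0\in\partial\Omega_\vu$ is a half-plane solution.
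\end{theorem}

We first treat one scalar component. It may touch other components, on which $\vu$ points in other directions. We therefore cannot assume that it minimizes the scalar functional among competitors with larger support.

\begin{prop}\label{prop:component}
If $\vu\in\lG$, every scalar component of $\Omega_\vu$ is a half-plane, on which $\vu$ agrees with a translated half-plane solution.
\end{prop}

\begin{proof}
Let $\lS$ be the set of functions $v\ge0$, $v\not\equiv0$, such that $\xi v=\vu\chi_{\Omega'}$ for some $\vu\in\lG$, some unit vector $\xi$ and some part $\Omega'$ of $\Omega_\vu$. Recall that $Q(\mF)=\phi(|\mF|)$ on matrices of rank one. Hence $v\in\lS$ minimizes $\int\phi(|\nabla v|)+\Lambda\chi_{\{v\ne0\}}$ among compact perturbations that vanish outside $\{v>0\}$. In particular, $\sigma=S(\nabla v)$ is divergence free in $\{v>0\}$.

The zero set of $v$ is not empty. Otherwise Harnack's inequality would make $v$ constant, contrary to Lemma \ref{lem:basic} i). Let $k\in(0,L]$ be the least number such that
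\begin{equation}\label{k}
v(x)\le k\dist(x,\{v=0\})\qquad\text{for all }v\in\lS,\ x\in\R^2.
\end{equation}
We call a pair $(x,x')$ \emph{steep} for $v$ if $v(x')-v(x)>k|x'-x|$. By \eqref{k}, both points of a steep pair lie in $\{v>0\}$.

\medskip
\noindent\textbf{Step I.} \emph{If $(x,x')$ is steep, then $\sigma$ is a.e.\ equal to one constant $\sigma_0$ near $x$ and near $x'$. Moreover, $v$ is constant on the lines $x+\R\tau$ and $x'+\R\tau$ for every $\tau\perp\sigma_0$.}

Fix $h\in\R^2$. The function $z=(v(\cdot+h)-v-k|h|)^+$ is bounded and Lipschitz. It vanishes unless both $v$ and $v(\cdot+h)$ are positive. We may therefore test the equations for $v$ and $v(\cdot+h)$ with $z\eta^2$, where $\eta$ is a cut-off function. By \eqref{mono},
\[
\int_{\{z>0\}}|\sigma(\cdot+h)-\sigma|^2\eta^2\le4\beta^2\int z^2|\nabla\eta|^2 .
\]
In the plane, $\eta$ can equal one on any given disc and have arbitrarily small Dirichlet energy. Hence $\sigma(\cdot+h)=\sigma$ a.e.\ on $\{z>0\}$. Steep pairs form an open set, so Fubini's theorem gives the first assertion.

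It follows that $v$ is constant in the direction $\tau$ near both points. Slide the pair in this direction. As long as $\sigma=\sigma_0$ near both points, the two values of $v$ do not change. A limiting pair is therefore steep again, and its constant is $\sigma_0$ because the neighbourhoods overlap. So the sliding never stops.

\medskip
\noindent\textbf{Step II.} \emph{Some $v\in\lS$ has the form $g(x_2)$ on $\{x_2\ge0\}$, where $g(0)=0$ and $g'\in J:=\kappa^{-1}(\kappa(k))$ a.e.}

Note that $J$ is a compact interval in $(0,\infty)$, possibly a point. By invariance and Lemma \ref{lem:compact}, there is $v\in\lS$ with $v(0)=0$ and $v(e_2)=k$. Put $g(y)=v(0,y)$, so that $g(y)\le ky$ for $y\ge0$.

Suppose that $(x,e_2)$ is steep. By \eqref{k}, a line on which $v=k$ cannot enter the unit disc. So the line through $e_2$ in Step I is horizontal. Thus $\sigma_0$ is vertical, and $v(x)=g(x_2)$. The vector $\sigma_0$ is the value of $\sigma$ near $e_2$, and does not depend on $x$.

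This applies to $x=(0,y)$ whenever $0<y<1$ and $g(y)<ky$. On each maximal interval of such $y$ we have $S(g'e_2)=\sigma_0$ a.e., and the mean of $g'$ is $k$. The solutions $t$ of $S(te_2)=\sigma_0$ form an interval, which must then contain $k$ and equal $J$. On $\{g(y)=ky\}$ we have $g'=k$ a.e. Hence $g'\in J$ a.e.\ on $(0,1)$.

Let $0<x_2<1/2$. If $(x,e_2)$ is steep, then $v(x)=g(x_2)$. If not, then $v(x)\ge k-k|x-e_2|\ge kx_2-kx_1^2$. In both cases
\[
v(x)\ge g(x_2)-kx_1^2 .
\]
Take a blow-up at $0$, and keep the notation $v,g$. Now $g'\in J$ a.e.\ on $(0,\infty)$. The function $z=v-g(x_2)$ is nonnegative in the upper half-plane and vanishes on $\{x_1=0\}$ there.

Test $\dv(\sigma-\kappa(k)e_2)=0$ with $\eta^2/(z+\eps)$, where $\eta$ is supported in the upper half-plane. By \eqref{mono} and the bound $|\sigma\cdot e_1|\ge\alpha|\partial_1z|$,
\[
\alpha^2\int\bigl|\partial_1\log(1+z/\eps)\bigr|^2\eta^2\le\int\frac{|\sigma-\kappa(k)e_2|^2}{(z+\eps)^2}\,\eta^2\le4\beta^2\int|\nabla\eta|^2 .
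\]
Integrating from $\{x_1=0\}$, we see that $\log(1+z/\eps)$ stays bounded in $\LL^2_{\rm loc}$ as $\eps\to0$. Hence $z=0$.

\medskip
\noindent\textbf{Step III.} \emph{We have $\kappa(k)=\sigma_*$.}

Let $\vu\in\lG$ correspond to the function of Step II. The line $\{x_2=0\}$ lies in $\partial\Omega_\vu$. By Lemma \ref{lem:basic} iii) and Federer's theorem \cite[Theorem 16.2]{Mag12}, the set $\Omega_\vu$ has density $0$, $\frac12$ or $1$ at almost every point of this line. Density $0$ is impossible, and density $1$ is excluded by Lemma \ref{lem:basic} ii).

A blow-up at a point of density $\frac12$ vanishes in the lower half-plane. It is thus an element of $\lG$ of the form $\xi g(x_2)$ in the whole plane, with $g'\in J$ for $x_2>0$. The variation \eqref{inner} vanishes for it. By \eqref{p}, we have $p(g')=p(k)$, and the choice $\psi=\eta e_2$ gives $p(k)=0$.

\medskip
\noindent\textbf{Step IV.} \emph{For every $v\in\lS$ we have $|\sigma|\le\sigma_*$ a.e.}

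Otherwise $|\sigma(x)|>\kappa(k)$ at some Lebesgue point $x$ of $\sigma$ where $v$ is differentiable. Then $|\nabla v(x)|>k$, so $x$ belongs to a steep pair. Hence $\sigma=\sigma_0$ near $x$, with $|\sigma_0|>\kappa(k)$.

Wherever $\sigma=\sigma_0$ locally, $v$ depends only on the coordinate along $\sigma_0$, with slope at least $\min\kappa^{-1}(|\sigma_0|)>k$. Move from $x$ in the direction $-\sigma_0$. A first point near which $\sigma$ is not identically $\sigma_0$ would form a steep pair with $x$, contradicting Step I. So $v$ decreases at a rate greater than $k$ along an entire ray. This is impossible, as $v\ge0$.

\medskip
\noindent\textbf{Step V.} \emph{Conclusion.}

We use the competitor $(v-\zeta)^+$ from the planar argument of \cite{AC81}, where $\zeta\ge0$ is Lipschitz with compact support. By minimality and \eqref{convex},
\[
\int_{\{0<v\le\zeta\}}\phi(|\nabla v|)+\Lambda\le\int_{\{v>\zeta\}}-2\sigma\cdot\nabla\zeta+\beta|\nabla\zeta|^2 .
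\]
Testing $\dv\sigma=0$ with $\min\{v,\zeta\}$ gives $-\int_{\{v>\zeta\}}\sigma\cdot\nabla\zeta=\int_{\{0<v\le\zeta\}}\sigma\cdot\nabla v$. Therefore
\[
\int_{\{0<v\le\zeta\}}p(|\nabla v|)\le\beta\int|\nabla\zeta|^2 .
\]
The integrand on the left is nonnegative by Step IV. We can choose $\zeta\ge v$ on any given disc, with arbitrarily small energy. Hence $|\sigma|=\sigma_*$ a.e.\ in $\{v>0\}$.

Now $\sigma/\sigma_*$ is a divergence-free unit field in $\{v>0\}$ that points along $\nabla v$. So $v$ has least gradient there, and each set $\{v\ge y\}$, $y>0$, locally minimizes perimeter there \cite[Theorem 1]{BDG69}. In the plane, the support of its perimeter measure is then locally a straight segment. This support lies in $\{v=y\}$, at positive distance from $\{v=0\}$, so it consists of entire lines. Lines of different levels are disjoint, hence parallel.

By the coarea formula, $v$ is a function of one variable $x\cdot e$. On each component of $\{v>0\}$ the field $\sigma=\pm\sigma_*e$ is divergence free, hence constant, and $v$ is strictly monotone. So the component is a half-plane, and $v$ has the stated form on it.
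\end{proof}

\begin{proof}[Proof of Theorem \ref{tm:liouville}]
Let $\mathcal B\subset\lG$ be the set of limits of $\vu(R_n\,\cdot)/R_n$ with $R_n\to\infty$. It is closed and invariant under rescaling, so it contains the blow-ups at $0$ of its elements. By Lemma \ref{lem:scalar} and Proposition \ref{prop:component}, some element of $\mathcal B$ has a scalar component that is a half-plane with $0$ on its boundary.

No other component of this element can have $0$ on its boundary. Otherwise the same two results would give a blow-up with two complementary half-planes as components, contrary to Lemma \ref{lem:basic} ii). One more blow-up therefore shows that $\mathcal B$ contains a half-plane solution $\xi g(x\cdot e)$.

Apply Lemma \ref{lem:core} to the original $\vu$, with $\Omega'=\Omega_\vu$ and $w=u_i$. Along the radii that produce this half-plane solution, $M_0(R_n)\to\xi_i/\sum_j\xi_j$. Hence $u_i/u\le\xi_i/\sum_j\xi_j$ throughout $\Omega_\vu$. Both sides sum to one over $i$, so equality holds.

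Thus every component of $\Omega_\vu$ is scalar, and hence a half-plane. Two of them would leave at most a strip uncovered, which Lemma \ref{lem:basic} ii) excludes for large $r$.
\end{proof}

\section{Regularity of the free boundary}\label{sec:reg}

We return to an optimal design in the plane. Fix $\bar x\in\Gamma$ and a disc about $\bar x$ in which $\vu$ is a $K$-minimizer. All points below lie in a much smaller concentric disc. Constants may depend on the design and on $\bar x$, but exponents depend only on $\alpha$, $\beta$ and $m$. We write $\delta=\delta(x)=\dist(x,\Gamma)$.

\subsection{Reduction to one state}

\begin{lemma}\label{lem:flat}
Let $x_n\in\Gamma$ and $r_n\to0$. Up to a subsequence and a rotation, the maps $\vu^n=\vu(x_n+r_n\,\cdot)/r_n$ converge to a half-plane solution $\xi g(x_2)$ in the sense of Lemma \ref{lem:compact}. Moreover, $S(\nabla\vu^n)\to\sigma_*\,\xi\otimes e_2$ in $\LL^2_{\rm loc}(\{x_2>0\})$.
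\end{lemma}

\begin{proof}
The first assertion follows from Lemma \ref{lem:compact} and Theorem \ref{tm:liouville}. The gradient of the limit $\tilde\vu$ has rank at most one. By \eqref{convex}, \eqref{Qbounds} and weak convergence of the gradients,
\[
\beta^{-1}\int_B|S(\nabla\vu^n)-S(\nabla\tilde\vu)|^2\le\int_BQ(\nabla\vu^n)-\int_BQ(\nabla\tilde\vu)+o(1)\to0 .\qedhere
\]
\end{proof}

In particular, at small scales $\Gamma$ is uniformly close to a line, with $\Omega$ on one side. We shall often rescale by $\delta(x)$ about a point of $\Gamma$ nearest to $x\in\Omega$. Then $x$ becomes $e_2$ in the limit. This shows, for instance, that
\begin{equation}\label{comparable}
c\,\delta\le u\le C\delta\quad\text{in }\Omega .
\end{equation}

\begin{lemma}\label{lem:reduce}
There is $\mu\in(0,\frac14]$ such that, for every $x\in\Omega$, some multiple $w=c_xu$ with $c\le c_x\le C$ has the following properties in $B=B_{\delta/2}(x)$.
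\begin{itemize}
\item[\rm i)] $\bigl(\fint_B|\nabla\vu-\xi\otimes\nabla w|^2\bigr)^{1/2}\le C\delta^{2\mu}$ for some unit vector $\xi$.
\item[\rm ii)] $\fint_B\phi(|\nabla w|)\le\fint_B\phi(|\nabla w'|)+C\delta^{2\mu}$ for every $w'\in w+\HH^1_0(B)$.
\end{itemize}
\end{lemma}

\begin{proof}
\textbf{Step I.} For $x_0\in\Gamma$ put
\[
\omega(r)=\frac1r\min_{\vc\in\R^m}\sup_{B_r(x_0)}|\vu-\vc\,u| .
\]
A minimizing vector has $|\vc|\le2$. We claim that there is $\lambda=\lambda(\alpha,\beta,m)\in(0,\frac14)$ such that, for all $x_0$ and all small $r$,
\begin{equation}\label{omega}
\omega(\lambda r)\le\tfrac12\max\{\omega(r),\sqrt r\}.
\end{equation}

Suppose that this fails along sequences $x_n$ and $r_n\to0$. Rescale as in Lemma \ref{lem:flat}, and put
\[
\vw^n=\frac{\vu^n-\vc_nu^n}{\max\{\omega(r_n),\sqrt{r_n}\}},
\]
where $\vc_n$ is minimizing. Then $|\vw^n|\le1$ in $B_1$. In $\Omega_{\vu^n}$ the components of $\vw^n$ solve $\dv(\mA_n\nabla w^n_i)=O(\sqrt{r_n})$, where $\mA_n$ is the rescaled conductivity. Their absolute values are subsolutions in $B_1$, with bounded right-hand sides, and vanish for $x_2<-\eps_n$, where $\eps_n\to0$. The boundary H\"older estimate gives $|\vw^n|\le C(x_2^++\eps_n)^{\mu_0}$ in $B_{1/2}$, with $\mu_0>0$.

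Along a subsequence, $\mA_n$ therefore H-converges, and $\vw^n$ converges uniformly in $B_{1/2}$ to a map $\vw$ that vanishes for $x_2\le0$. In the upper half-disc, the components of $\vw$ and the function $\tilde u=\lim u^n$ solve the same uniformly elliptic equation in divergence form. Also, $\tilde u$ is comparable to $\sigma_*x_2$.

By the boundary Harnack principle on a half-disc \cite{CFMS81,DS20b}, the quotient $\vw/\tilde u$ is H\"older continuous up to the flat boundary. Thus $|\vw-\vc'\tilde u|\le C|x|^{1+\mu_1}$ in $B_{1/4}$ for some $\vc'$, where $C$ and $\mu_1>0$ depend only on $\alpha,\beta,m$. If $\lambda$ is chosen with $C\lambda^{\mu_1}<\frac12$, then \eqref{omega} holds for large $n$. This is a contradiction.

\medskip
\noindent\textbf{Step II.} Iterating \eqref{omega} gives $\omega(r)\le Cr^{2\mu}$ for some $\mu\in(0,\frac14]$. Take $x_0\in\Gamma$ nearest to $x$, take $r=2\delta$, and let $\vc$ be minimizing. Since $\omega(r)$ is small and $|\vu|\ge u/\sqrt m$, inequality \eqref{comparable} gives $|\vc|\ge c$. Put $c_x=|\vc|$ and $\xi=\vc/|\vc|$. Caccioppoli's inequality for $\vu-\vc u$ in $B_\delta(x)$ gives i).

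For ii) we may assume that $\fint_B|\nabla w'|^2\le C$. Compare $\vu$ with $\vu+\xi(w'-w)$. The volume term does not increase, because $B\subseteq\Omega$. By i) and the local Lipschitz bound for $Q$, the two means of $Q$ differ from those of $\phi(|\nabla w|)$ and $\phi(|\nabla w'|)$ by $O(\delta^{2\mu})$.
\end{proof}

\subsection{Decay of the flux}

In the critical case the rescaled gradients need not converge strongly, and there is no uniformly elliptic linearization about a half-plane solution. We work with the modulus of the flux instead. In the plane its logarithm is harmonic in each pure phase, for a single state without load, and constant in the mixture.

\begin{lemma}\label{lem:flux}
For $x\in\Omega$ we have $\displaystyle\fint_{B_{\delta/16}(x)}\bigl|\kappa(|\nabla\vu|)-\sigma_*\bigr|\le C\delta^\mu$.
\end{lemma}

\begin{proof}
The function $Z(t)=\min\{1,|\log(t/\sigma_*)|\}$ is Lipschitz on $[0,\infty)$. Since $\nabla\vu$ is bounded, it suffices to estimate the means of $z=Z(\kappa(|\nabla\vu|))$.

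\medskip
\noindent\textbf{Step I.} \emph{For every $x\in\Omega$ there is a subharmonic function $z_x$ in $B_{\delta/4}(x)$ with}
\begin{equation}\label{approx}
\fint_{B_{\delta/4}(x)}|z-z_x|\le C\delta^\mu .
\end{equation}

Put $\eps=\delta^{2\mu}$. Choose a smooth function $\kappa_\eps$ with $0<\kappa_\eps'\le2\beta$ that equals $\kappa$ outside $(e^{-\eps}t_1,e^\eps t_2)$. If $l=0$, simply take $\kappa_\eps=\kappa$. The associated functions $\phi_\eps$ and $S_\eps$ differ from $\phi$ and $S$ by $O(\eps)$. They satisfy \eqref{convex} and \eqref{mono} with $2\beta$ in place of $\beta$.

Let $w$ and $B$ be as in Lemma \ref{lem:reduce}, and let $v$ minimize $\int_B\phi_\eps(|\nabla v|)$ in $w+\HH^1_0(B)$. The integrand is smooth and uniformly convex, so $v$ is smooth in $B$. Put $\sigma=S_\eps(\nabla v)$. By Lemma \ref{lem:reduce} ii) and \eqref{convex},
\begin{equation}\label{close}
\fint_B|\sigma-S(\nabla w)|^2\le C\delta^{2\mu}.
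\end{equation}
Together with Lemmas \ref{lem:flat} and \ref{lem:reduce} i), this gives a unit vector $e$ such that $\fint_B|\sigma-\sigma_*e|^2=o(1)$ as $\delta\to0$.

Differentiate $\dv\sigma=0$ in $x_j$ and test with $\eta^2\partial_jv$. Since $|\partial_j\sigma|^2\le2\beta\,\partial_j\sigma\cdot\nabla\partial_jv$, we obtain
\[
\int_{B_{3\delta/8}(x)}|\nabla\sigma|^2\le C\fint_B|\nabla v|^2\le C,
\]
with constants independent of $\eps$. We can therefore choose a disc $B'$ centred at $x$, with radius in $(\delta/4,3\delta/8)$, such that $\delta\int_{\partial B'}|\nabla\sigma|^2\le C$ and $\fint_{\partial B'}|\sigma-\sigma_*e|^2=o(1)$. By interpolation, $|\sigma-\sigma_*e|=o(1)$ uniformly on $\partial B'$.

In particular, $\nabla v$ has winding number zero on $\partial B'$. Near any critical point $v$ is harmonic. Since $v$ is not constant, its critical points are isolated and have negative index. So there are none in $B'$.

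In $B'$ write $\nabla v=t\nu$, with $\nu=(\cos\vartheta,\sin\vartheta)$ and $\tau=(-\sin\vartheta,\cos\vartheta)$. Put $\rho=\log(|\sigma|/\sigma_*)$. The equations $\dv\sigma=0$ and ${\rm curl}\,\nabla v=0$ become
\[
\partial_\tau\vartheta=-\partial_\nu\rho,\qquad\partial_\nu\vartheta=N\partial_\tau\rho,\qquad\text{where }N=\frac{\kappa_\eps(t)}{t\kappa_\eps'(t)}>0 .
\]
Eliminating $\vartheta$, we find
\[
\dv(\mB\nabla\rho)=0,\qquad\mB=\nu\otimes\nu+N\,\tau\otimes\tau .
\]
By the maximum principle, $|\rho|=o(1)$ in $B'$.

We have $\mB=\mI$ unless $e^{-\eps}s\le|\sigma|\le e^\eps s$. If $\sigma_*\ne s$, this exception does not occur for small $\delta$. If $\sigma_*=s$, it occurs only where $|\rho|\le\eps$. In either case $z_x=(|\rho|-\eps)^+$ is a subsolution of the above equation, and $\mB\nabla z_x=\nabla z_x$ a.e. Hence $z_x$ is subharmonic. Since $|z_x-Z(|\sigma|)|\le\eps$, estimate \eqref{approx} follows from \eqref{close} and Lemma \ref{lem:reduce} i).

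\medskip
\noindent\textbf{Step II.} Let $\lM g(x)$ denote the mean of a function $g$ over $B_{\delta(x)/16}(x)$. For $x'$ in this disc, $B_{\delta(x')/16}(x')\subseteq B_{\delta(x)/4}(x)$. By subharmonicity and \eqref{approx},
\[
z_x(x')\le\lM z_x(x')\le\lM z(x')+C\delta(x)^\mu .
\]
Average over $x'$ and use \eqref{approx} again. The continuous function $g=\lM z$ then satisfies
\[
g\le\lM g+C\delta^\mu .
\]
Also $0\le g\le1$, and $g\to0$ at $\Gamma$ by Lemma \ref{lem:flat}. The rescaled distance functions converge to $x_2$ near $e_2$, and $t^\mu$ is strictly concave. Hence $\lM(\delta^\mu)\le(1-c)\delta^\mu$ for small $\delta$.

Fix a small $R$ and a point $x_0\in\Gamma$. On $\Omega\cap B_{2R}(x_0)$ consider
\[
G=g-C_1\delta^\mu-|x-x_0|^2/R^2 .
\]
It is nonpositive outside $B_R(x_0)$, and its upper limit at $\Gamma$ is nonpositive. If $G$ were positive somewhere, it would attain its maximum in $\Omega\cap B_R(x_0)$. At that point
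\[
0\le G-\lM G\le C\delta^\mu-cC_1\delta^\mu+\delta^2/R^2,
\]
which is false for large $C_1$. So $G\le0$. Taking $x_0$ nearest to $x$ gives $g(x)\le C\delta(x)^\mu$.
\end{proof}

The next lemma says that the level lines of $u$ are almost stationary for length. From here on, $\tau$ is a unit vector orthogonal to $\nabla u$.

\begin{lemma}\label{lem:stationary}
If $x\in\Omega$, and $\psi$ is a Lipschitz vector field supported in $B_{\delta/16}(x)$, then
\[
\Bigl|\int|\nabla u|\;\tau\cdot(\nabla\psi)\tau\Bigr|\le C\delta^{2+\mu}\|\nabla\psi\|_\infty .
\]
\end{lemma}

\begin{proof}
Let $\|\nabla\psi\|_\infty=1$. Transport the function $w$ of Lemma \ref{lem:reduce} by $\ID+t\psi$, with $t=\pm\delta^\mu$. The integral of $\phi(|\nabla w|)$ changes by $t$ times \eqref{inner}, up to an error $O(t^2\delta^2)$. By Lemma \ref{lem:reduce} ii), the expression \eqref{inner} is therefore $O(\delta^{2+\mu})$. By \eqref{p} and Lemmas \ref{lem:flux} and \ref{lem:reduce} i), we may replace $p$ by $0$ and $\kappa$ by $\sigma_*$ in it, with an error of the same order.
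\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{tm:main}]
For $x\in\Gamma$, let $b(x,r)$ be the least number such that $\Gamma\cap B_r(x)$ lies within that distance of some line. Put $\gamma=\mu/5$.

\medskip
\noindent\textbf{Step I.} \emph{For $x_0\in\Gamma$ and small $r$,}
\begin{equation}\label{beam}
b(x_0,4r)\le2\sup_{x\in\Gamma\cap B_{6r}(x_0)}b(x,r)+Cr^{1+\gamma}.
\end{equation}
The proof is a quantitative form of the convex hull property of stationary curves.

Take $x_0=0$, denote the supremum by $b$, and put $y=r^{1+\gamma}$. Fix a small $\eps$. By Lemma \ref{lem:flat} we may assume that $\Gamma\cap B_{10r}$ is within Hausdorff distance $\eps r$ of the horizontal diameter. In particular $b\le\eps r$.

Choose $x_\pm\in\Gamma$ within $\eps r$ of $(\pm5r,0)$. The lines that realize $b(x_\pm,r)$ have slope $O(\eps)$. Let $P_\pm$ be their points with first coordinate $\pm5r$, and let $\ell$ be a signed distance to the line through $P_-$ and $P_+$. Let $\eta$ be a cut-off function that equals one on the rectangle $\Pi=[-5r,5r]\times[-r,r]$, vanishes outside its $y$-neighbourhood, and has $|\nabla\eta|\le C/y$.

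Consider the layer $\Sigma=\{y<u<2y\}\cap B_{7r}$. By \eqref{comparable}, $\delta$ is comparable to $y$ on $\Sigma$. A point of $\Sigma\setminus\Pi$ at which $\eta\ne0$ is thus within $Cy$ of a point of $\Gamma$ whose first coordinate is $\pm5r+O(y)$. For small $\eps$, it therefore lies within $2b+Cy$ of $P_+$ or $P_-$. Hence, for large $C_2$, the convex function
\[
q(x)=\ell(x)-2b-C_2y+y|x|^2/r^2
\]
is negative at all such points.

Let $\zeta$ be a Lipschitz function that is positive on $(1,2)$ and zero elsewhere, and put
\[
\psi=\zeta(u/y)\,\eta\,q^+\nabla q .
\]
This field vanishes outside $\Sigma\cap\Pi$. Since $\tau\cdot\nabla u=0$, on $\Sigma\cap\Pi$ we have
\[
\tau\cdot(\nabla\psi)\tau=\zeta(u/y)\Bigl(\chi_{\{q>0\}}(\tau\cdot\nabla q)^2+\frac{2y}{r^2}\,q^+\Bigr).
\]
Cover $\Sigma$ by at most $C(r/y)^2$ discs of the kind in Lemma \ref{lem:stationary}, and split $\psi$ by a partition of unity whose gradients are $O(1/y)$. Each piece has gradient $O(r/y)$. Summing the estimates of that lemma gives
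\begin{equation}\label{upper}
\frac y{r^2}\int_\Pi\zeta(u/y)\,q^+|\nabla u|\le Cy^{2+\mu}(r/y)^3 .
\end{equation}

Suppose that $\ell(x)\ge2b+C_3y$ at some $x\in\Gamma\cap B_{4r}$, where $C_3$ is large. By the Lipschitz bound and Lemma \ref{lem:basic} i), a disc $B_{Cy}(x)$ contains two discs of radius $cy$, with $u\le y$ on one and $u\ge2y$ on the other. Poincar\'e's inequality for the function $\int_0^u\zeta(t/y)\,dt$ gives
\[
\int_{B_{Cy}(x)}\zeta(u/y)|\nabla u|\ge cy^2 .
\]
For large $C_3$ we have $q\ge y$ on this disc. So \eqref{upper} implies $y^{5-\mu}\le Cr^5$. But $y^{5-\mu}=r^{5-\mu^2/5}$, and we have a contradiction for small $r$. The same argument applies to $-\ell$, which proves \eqref{beam}.

\medskip
\noindent\textbf{Step II.} Divide \eqref{beam} by $4r$:
\[
\frac{b(x_0,4r)}{4r}\le\frac12\sup_{x\in\Gamma\cap B_{6r}(x_0)}\frac{b(x,r)}r+Cr^\gamma .
\]
Iterate this towards smaller radii. The centres move by at most $8r$ in total, and $b(x,r)/r\le1$ always. Hence $b(x_0,r)\le Cr^{1+\gamma}$.

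At every small scale $\Gamma$ is close to a full diameter. So the optimal lines for $B_r(x)$ and $B_{r/2}(x')$, where $|x-x'|\le r/2$, differ in direction by $O(r^\gamma)$. Summing over dyadic scales, we obtain a tangent line at each point of $\Gamma$. It depends $\gamma$-H\"older continuously on the point, and approximates $\Gamma$ to order $r^{1+\gamma}$.

Near $\bar x$, the set $\Gamma$ is thus a graph over a subset of its tangent line. By Lemma \ref{lem:flat}, each nearby normal segment of suitable length has one end in $\Omega$ and the other outside $\Omega$, so it meets $\Gamma$. The graph is therefore defined on an interval and is of class $\CC^{1,\gamma}$, with $\Omega$ on one side. This proves i).

\medskip
\noindent\textbf{Step III.} Let $\alpha(\Lambda+l)\ne\beta\Lambda$. The half-plane solutions then have constant gradient $\mF_0$ on their half-plane, with $|\mF_0|=\sigma_*/a\notin[t_1,t_2]$. No other matrix has the flux $S(\mF_0)$. Since the gradients in Lemma \ref{lem:flat} are bounded, they converge to $\mF_0$ in $\LL^2_{\rm loc}(\{x_2>0\})$.

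Given any sequence of points of $\Omega$ tending to $\bar x$, rescale about their nearest points on $\Gamma$, and apply Lemma \ref{lem:pure} in $B_{1/2}(e_2)$. All but finitely many of the points have a neighbourhood filled with the pure phase $a$. Hence only this phase occurs in $\Omega$ near $\bar x$.

There we have $-a\Delta\vu=\vf$. By i) and the Schauder estimates, $\vu$ is $\CC^{1,\gamma}$ up to $\Gamma$. Its blow-ups then show that $a|\nabla\vu|=\sigma_*$ on $\Gamma$.

Finally, let $\vf$ be smooth near $\bar x$, and suppose that $\Gamma$ is $\CC^{j,\gamma}$ there for some $j\ge1$. Take a function $h$ that is positive and harmonic in $\Omega$ near $\bar x$ and vanishes on $\Gamma$. By the higher order boundary Harnack inequality \cite[Theorems 2.4 and 3.1]{DS15}, the quotient $\vu/h$ is $\CC^{j,\gamma}$ up to $\Gamma$. So $|\nabla h|=\sigma_*/(a|\vu/h|)$ is $\CC^{j,\gamma}$ on $\Gamma$.

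Let $\Psi$ be the local inverse of a holomorphic function with imaginary part $h$. It is $\CC^{j,\gamma}$ up to the real axis, which it maps onto $\Gamma$. The harmonic function $\log|\Psi'|=-\log|\nabla h|\circ\Psi$ has $\CC^{j,\gamma}$ boundary values. Hence $\log\Psi'$ is $\CC^{j,\gamma}$ up to the axis, and $\Gamma$ is $\CC^{j+1,\gamma}$. Induction completes the proof of ii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cone}]
Let $D=\R^2$. The constants in Lemma \ref{lem:mult}, and hence in Lemma \ref{lem:lip}, are uniform outside a large disc. By Lemma \ref{lem:basic} i), every sufficiently distant point of $\Omega$ lies within distance one of a disc of fixed radius contained in $\Omega$. Since $|\Omega|$ is finite, $\Omega$ is bounded.

In both cases $\Gamma$ is therefore compact. By Theorem \ref{tm:main} it is a finite union of disjoint closed $\CC^{1,\gamma}$ curves. Near a point of $\partial D$, the set $\Omega$ is either empty or equal to $D$. So $\Omega$ is a bounded Lipschitz set, and it has the $\eps$-cone property for all small $\eps$ \cite{Che75}. It is then admissible for the restricted problem, which gives the last assertion.
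\end{proof}

\section{Examples}\label{sec:examples}

Let $D=\R^2$, $m=1$ and $V=4\pi$, and let $f$ be a nonincreasing function of $r=|x|$. Put
\[
\sigma(r)=\frac1r\int_0^rtf(t)\,dt .
\]
Choose $s>0$ and a radial $\theta$ on the disc $B_2$, with integral $q_\alpha$, such that $\theta=1$ where $\sigma>s$ and $\theta=0$ where $\sigma<s$. Let $\mA$ be the simple laminate with radial conductivity $\lambda^-_\theta$.

We check that $(B_2,\theta,\mA)$ solves \eqref{problem}. Define $l$, $\phi$ and $S$ from $s$ as in Section \ref{sec:designs}. The state $u_0$ of this design satisfies
\[
S(\nabla u_0)=\mA\nabla u_0=-\sigma(r)\,x/r,\qquad\mA\nabla u_0\cdot\nabla u_0+l\theta=\phi(|\nabla u_0|).
\]
By convexity, $u_0$ minimizes $\int\phi(|\nabla v|)-2fv$ over $\HH^1_0(B_2)$. Let $u$ be the state of any other admissible design, and let $u^\#$ be its symmetric decreasing rearrangement. The P\'olya--Szeg\H o and Hardy--Littlewood inequalities give
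\begin{align*}
\JJ+lq_\alpha&\ge\int\phi(|\nabla u|)-2fu\ \ge\int\phi(|\nabla u^\#|)-2fu^\#\\
&\ge\int\phi(|\nabla u_0|)-2fu_0=\JJ(B_2,\theta,\mA)+lq_\alpha .
\end{align*}

\begin{example}\rm
For $f=\chi_{B_3}$ we have $\sigma=r/2$ on $B_2$, so the phase $\alpha$ lines the boundary. For $f=2\chi_{B_1}$ we have $\sigma=\min\{r,1/r\}$. If $q_\alpha<15\pi/4$, the phase $\alpha$ fills a ring $s<r<1/s$ with $s>1/2$, and the phase $\beta$ lines the boundary.
\end{example}

\begin{example}\rm
For $f=2\chi_{B_1}+r^{-1}\chi_{B_3\setminus B_1}$ we have $\sigma=\min\{r,1\}$ on $B_2$. Let $q_\alpha<3\pi$ and $s=1$. Then the design with $\theta=0$ in $B_1$ and $\theta=q_\alpha/(3\pi)$ in $B_2\setminus B_1$ is optimal. A proper composite thus lies along the whole free boundary, although the load is smooth near it. By Theorem \ref{tm:main} ii), the multipliers satisfy $\alpha(\Lambda+l)=\beta\Lambda$.

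The same construction works whenever $\pi<V<9\pi$ and $0<q_\alpha<V-\pi$. For this load the critical case therefore occurs on an open set of constraints, and the exception in Theorem \ref{tm:main} ii) cannot be removed.
\end{example}

\end{document}
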